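\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\aBF}{\overline{\mathrm{BF}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}
\allowdisplaybreaks

\title{\bf Strong Selection Consistency and Its Limits in Multivariate Spline Regression with Graph Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variable selection in the multivariate spline regression model of Niu et al.\ (2020), which combines a matrix $g$-prior with a hyper-inverse Wishart prior on an unknown decomposable graph. They proved pairwise Bayes factor consistency for $p=o(n)$ covariates and fixed numbers $q$ of responses and $k$ of knots. We prove that the posterior probability of the true model tends to one while $p$, $q$ and $k$ all grow. For $g=n$ and a true model of bounded size, the range is $(k+1)q\log n=o(n)$, and $p$ may exceed every power of $n$. For fixed $q$ and $k$ we find the exact worst-case limits on $p$. The limit is a power of $n$ under a fixed wrong graph. Under graph averaging, with $q\ge k+3$, it is $\log p=\kappa\sqrt{n\log n}$ for an explicit constant $\kappa$.
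\end{abstract}

\noindent\textbf{\textsc{Keywords:}} Bayesian variable selection; Decomposable graph; Hyper-inverse Wishart prior; Phase transition; Zellner's $g$-prior.

\section{Introduction}

A Gaussian graphical model records the conditional independences among several responses as zeros of a precision matrix. For decomposable graphs, the hyper-inverse Wishart (HIW) prior of Dawid and Lauritzen (1993) gives marginal likelihoods in closed form. When the responses also depend on covariates, the covariates and the graph must be selected together. Bayesian methods for this task include those of Bhadra and Mallick (2013) and Consonni et al.\ (2017).

Niu et al.\ (2020) proposed a version with spline means and a matrix form of Zellner's $g$-prior. Their main result, Theorem 4.9, says that the Bayes factor of any one wrong model against the true model tends to zero. It requires $q$ and $k$ to be fixed and $p=o(n)$. It also assumes eigenvalue bounds on the design and convergence of the graphical maximum likelihood estimators. They obtain convergence of the posterior probability of the true model for fixed $p$. Their argument treats each graph separately and loses a factor equal to the number of graphs.

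For a single response, much more is known; see Chen and Chen (2008), Moreno et al.\ (2015), Yang et al.\ (2016) and Rossell (2022). In particular, Rossell measures signals by noncentrality parameters, as we do, and shows that the beta-binomial prior offsets the number of spurious models up to logarithmic factors. Niu et al.\ (2021) and Lee and Cao (2021) treat growing decomposable graphs without covariates. For multivariate regression, Ning et al.\ (2020) prove selection consistency under different priors. Samanta et al.\ (2022) and Cao and Lee (2025) allow very large $q$, but their selection theorems concern two-step procedures based on generalized likelihoods. None of these results covers the exact graph-averaged posterior of Niu et al.\ (2020), for which we know of no result beyond theirs.

We improve their theorem in three ways. First, pairwise consistency holds for every graph prior with $q$ and $k$ growing, and we locate the signal strength at which it fails (Theorem \ref{pair}). Second, the posterior concentrates on the true model, also when $p\gg n$ (Theorem \ref{strong}). Neither result needs their eigenvalue or convergence assumptions. Third, our bounds on $p$ are sharp for fixed $q$ and $k$, constants included (Theorem \ref{sharp}). The threshold of order $\sqrt{n\log n}$ for $\log p$ comes from graph selection itself. The posterior discards correlations of order $\sqrt{\log n/n}$, and among sufficiently many spurious covariates some will exploit that omission.

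Section 2 sets out the model. Section 3 gives the consistency results, Section 4 their sharpness, and Section 5 what remains open. The technical proofs are in three appendices.

\section{The Model}

\subsection{Data and notation}

The $n\times q$ response matrix is $Y=\mu+E$, where $q\ge2$ and the rows of $E$ are independent $N_q(0,\Sigma)$ with $\Sigma$ positive definite. Covariate $i\le p$ is represented by a nonrandom $n\times m$ block $U_i$. In Niu et al.\ (2020), $m=k+1$ and the columns of $U_i$ are the covariate and its $k$ truncated linear functions. We allow arbitrary blocks.

For $\gamma\subseteq\{1,\dots,p\}$, let $U_\gamma$ collect the blocks in $\gamma$, and let $P_\gamma$ project onto their column space. The true model $t$ has size $s$, and $P_t\mu=\mu$. All these quantities may depend on $n$. Inequalities between matrices refer to the positive semidefinite order, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

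\subsection{The Bayesian hierarchical model}

Given $\gamma$ and a decomposable graph $G$, the working model is
\begin{align*}
Y\mid B,\Sigma_G&\sim \mathrm{MN}(U_\gamma B,I_n,\Sigma_G),\\
B\mid\Sigma_G&\sim\mathrm{MN}\{0,g(U_\gamma^TU_\gamma)^{-1},\Sigma_G\},\qquad
\Sigma_G\sim\mathrm{HIW}_G(b,dI_q),
\end{align*}
with fixed $b\ge2$ and $d>0$. Let $\Pi_G$ be the prior law of $\Omega=\Sigma_G^{-1}$, and let $\pi$ be the prior on decomposable graphs. For positive definite $A$, put
\[
L_G(A)=\int|\Omega|^{n/2}e^{-\tr\{\Omega(A-dI)\}/2}\,\Pi_G(d\Omega),\qquad L(A)=\sum_G\pi(G)L_G(A).
\]
These functions decrease in $A$. Integrating out $B$, as in Appendix 1 of Niu et al.\ (2020), gives
\begin{equation}\label{marg}
P(Y\mid\gamma)\propto e^{-|\gamma|N/2}L(A_\gamma),\qquad
A_\gamma=dI+Y^T\Big(I-\frac g{1+g}P_\gamma\Big)Y,
\end{equation}
where
\[
N=mq\log(1+g)
\]
is the penalty for one covariate. We use (\ref{marg}) for every $\gamma$, so no rank condition is needed.

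\subsection{Priors for $\gamma$ and $G$}

The model prior is the beta-binomial prior, proportional to $\binom p{|\gamma|}^{-1}$, restricted to $|\gamma|\le\bar s$. Here $\max(s,1)\le\bar s\le p$, and $\bar s=p$ means no restriction.

The graph prior $\pi$ is arbitrary unless stated otherwise. A point mass corresponds to conditioning on one graph. The \emph{default graph prior} is that of Niu et al.\ (2020): for $q\ge4$, edges are independent with probability $2/(q-1)$, conditioned on decomposability. With $G_c$ the complete graph, define
\[
R=\frac{q(q-1)}4\log(nq)-\log\pi(G_c)\in(0,\infty],\qquad \lambda_*=\min(q,\,2+4R/n).
\]
The default prior has $\pi(G_c)\ge q^{-q(q-1)/2}$, and so $R\le q^2\log n$ when $q\le n$.

\section{Variable Selection Consistency}

\begin{definition}
Let $\BF(a;t)=P(Y\mid a)/P(Y\mid t)$. \textbf{Pairwise consistency} against a nonrandom sequence $a\ne t$ means that $\BF(a;t)\to0$ in probability. \textbf{Strong consistency} means that $P(t\mid Y)\to1$ in probability.
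\end{definition}

For a model $a$ with $|a|\le\bar s$ we always write
\[
h=|t\setminus a|,\qquad l=|a\setminus t|,\qquad u=a\cup t.
\]
With $\mu_j$ the $j$th column of $\mu$, the signal that $a$ misses is measured by
\[
\delta_1(a)=\max_j\frac{\|(I-P_a)\mu_j\|^2}{\Sigma_{jj}}\ \le\ \delta_2(a)=\tr\{\Sigma^{-1}\mu^T(I-P_a)\mu\}.
\]

\begin{condition}\label{c1}
$g\ge n^{c_0}$ for a fixed $c_0>0$, $(s+1)N=o(n)$, and $m\bar s=o(n)$.
\end{condition}

\begin{condition}\label{c2}
$\max_j\Sigma_{jj}=O(1)$ and $\tr\{\Sigma^{-1}(I+\mu^T\mu/g)\}=o(n)$.
\end{condition}

\begin{condition}[optional]\label{c3}
The nonzero off-diagonal entries of $\Sigma^{-1}$ lie on a decomposable graph $G_*$ with $e_*$ edges, and $e_*\log n-\log\pi(G_*)=o(n)$.
\end{condition}

We write $\delta=\delta_2$ when Condition \ref{c3} is assumed, and $\delta=\delta_1$ otherwise. The next three conditions are needed only for strong consistency. Fix $\epsilon\in(0,1)$, and put
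\[
z=\sqrt{\frac{1-1/q}n}\,\log p,\qquad J=2+\frac{\log p}{mq},\qquad \Psi(R,z)=R-(\sqrt R-z)_+^2 .
\]

\begin{condition}\label{c4}
$(s+1)\log p+\bar s\log(ep/\bar s)=o(n)$.
\end{condition}

\begin{condition}\label{c5}
One of the following holds for all large $n$:
\begin{itemize}
\item[(A)] $(\lambda_*-1)\log p+\log(s+1)\le(1-\epsilon)N/2$;
\item[(B)] $\Psi(R,z)+\frac{mq}2\log J+\log(s+1)\le(1-\epsilon)N/2$, with $R=o(n)$.
\end{itemize}
\end{condition}

\begin{condition}\label{c6}
For every $a\not\supseteq t$ with $|a|\le\bar s$,
\[
\delta(a)\ge h\{(1+\epsilon)N+C_\epsilon(\log p)^2/N\},
\]
where $C_\epsilon$ is a sufficiently large constant depending only on $\epsilon$.
\end{condition}

Condition \ref{c2} keeps the prior from distorting the residual covariance. Under Condition \ref{c1}, it holds if $g\ge n$, the variances are bounded, $\lambda_{\min}(\Sigma)$ is bounded below and $\|\mu\|_F^2=O(nq)$. Condition \ref{c3} lets the posterior pool signals across responses. Under the default prior $-\log\pi(G_*)\le e_*\log q+O(q)$, so it reduces to $e_*\log n=o(n)$. It then holds for every $\Sigma$ if $q^2\log n=o(n)$. If $mp=o(n)$, Condition \ref{c4} follows from Condition \ref{c1}, and we may take $\bar s=p$. The last term in Condition \ref{c6} is negligible when $\log p=o(N)$.

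Like Niu et al.\ (2020), we use the factorization $\BF(a;t)=\BF(a;u)\BF(u;t)$. Let $\mathcal U_l$ be the set of $u\supseteq t$ with $|u\setminus t|=l$, for $0\le l\le\min(\bar s,p-s)$. Let $\aBF_l$ be the average of $\BF(u;t)$ over $\mathcal U_l$.

\begin{lemma}\label{over}
Assume Conditions \ref{c1}, \ref{c2} and \ref{c4}.
\begin{itemize}
\item[(a)] For any sequence $u\in\mathcal U_l$, $\log\BF(u;t)=-\{1+o_p(1)\}lN/2$.
\item[(b)] Under Condition \ref{c5}, with probability tending to one, $\aBF_l\le(s+1)^{-l}e^{-\epsilon lN/4}$ for all $l$.
\end{itemize}
\end{lemma}

For the other factor, let $H_a=Y^T(P_u-P_a)Y$. Put $F_a=\tr(\Sigma^{-1}H_a)$ if $\delta=\delta_2$. Otherwise put $F_a=(H_a)_{jj}/\Sigma_{jj}$, where $j$ attains the maximum in $\delta_1(a)$. In both cases $F_a$ is the squared norm of a Gaussian vector with identity covariance, dimension at most $hmq$, and mean of squared norm $\delta(a)$. Hence, for $\eta\in(0,1)$,
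\begin{equation}\label{F}
(1-\eta)\delta(a)-Z_a^2/\eta\le F_a\le(1+\eta)\delta(a)+2X_a/\eta,
\end{equation}
where $Z_a\sim N(0,1)$ and $X_a$ is chi-squared with at most $hmq$ degrees of freedom.

\begin{lemma}\label{under}
Assume Conditions \ref{c1}, \ref{c2} and \ref{c4}. Fix $\eta\in(0,1)$ and a sequence $\omega_n=o(n)$. There is $c>0$ such that, with probability tending to one, every $a$ with $|a|\le\bar s$ and $|u|N\le\omega_n$ satisfies
\[
\BF(a;u)\le e^{hN/2}\{e^{-(1-\eta)F_a/2}+e^{-cn}\}.
\]
Under Condition \ref{c3} these models also satisfy $\BF(a;u)\ge\frac12e^{hN/2-(1+\eta)F_a/2}$.
\end{lemma}

Both lemmas are proved in Appendix 2.

\begin{theorem}[pairwise consistency]\label{pair}
Assume Conditions \ref{c1} and \ref{c2}, with any $p$ and any graph prior. Let $a\neq t$ be a sequence of models with $|a|\le\bar s$, and fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $\delta(a)+lN\ge(1+\epsilon)hN$, then $\BF(a;t)\to0$ in probability.
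\item[(b)] If Condition \ref{c3} holds and $\delta(a)+lN\le(1-\epsilon)hN$, then $\BF(a;t)\to\infty$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Covariates outside $u$ do not affect $\BF(a;t)$. Delete them and set $p=\bar s=|u|$. Condition \ref{c1} is preserved, and it now implies Condition \ref{c4}.

(a) By passing to subsequences we may treat two cases separately. Since $A_a\ge A_u$, we always have
\begin{equation}\label{triv}
\BF(a;u)\le e^{hN/2}.
\end{equation}
If $l>2h$, this and Lemma \ref{over}(a) prove the claim. If $l\le2h$, then $h\ge1$ and $|u|N\le3sN=o(n)$. The two lemmas and (\ref{F}) give
\[
2\log\BF(a;t)\le hN-lN-\min\{(1-\eta)^2\delta(a),2cn\}+o_p(hN).
\]
Choose $\eta$ with $(1-\eta)^2(1+\epsilon)>1$. Since $hN=o(n)$, the right side tends to $-\infty$.

(b) Here $l<h$, so Lemma \ref{under} applies again. Since $X_a=o_p(hN)$,
\[
2\log\BF(a;t)\ge hN-lN-(1+\eta)^2\delta(a)-o_p(hN).
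\]
Choose $\eta$ with $(1+\eta)^2(1-\epsilon)<1$.
\end{proof}

\begin{theorem}[strong consistency]\label{strong}
Under Conditions \ref{c1}, \ref{c2} and \ref{c4}--\ref{c6}, $P(t\mid Y)\to1$ in probability.
\end{theorem}

\begin{proof}
We first show that, with probability tending to one, all $a$ with $h\ge1$ satisfy
\begin{equation}\label{claim}
\BF(a;u)\le2p^{-2h}e^{-\epsilon hN/4}e^{\epsilon lN/8}.
\end{equation}
If $\epsilon lN/8\ge h(N+2\log p)$, this follows from (\ref{triv}). For the remaining models,
\[
|u|N\le sN+\frac8\epsilon s(N+2\log p)=o(n),\qquad h+l\le\frac9\epsilon h\Big(1+\frac{2\log p}N\Big).
\]
Put $\zeta=\sqrt{\log n}=o(N)$. At most $p^{h+l}$ models share a pair $(h,l)$. By a union bound, with probability tending to one, $Z_a^2\le2(h+l)(\log p+\zeta)$ for all $a$. We also have $\log p\le\eta'N+(\log p)^2/(4\eta'N)$ for every $\eta'>0$. Thus, for any fixed $\eta'>0$ and large $n$, the remaining models satisfy
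\[
Z_a^2\le h\{\eta'N+C(\epsilon,\eta')(\log p)^2/N\}.
\]
Take $\eta=\epsilon/10$, so that $(1-\eta)^2(1+\epsilon)\ge1+3\epsilon/5$. Choose $\eta'$ small and then $C_\epsilon$ large. By (\ref{F}) and Condition \ref{c6},
\[
(1-\eta)F_a\ge h\{(1+\epsilon/2)N+4\log p\}.
\]
The right side is $o(n)$, so Lemma \ref{under} gives (\ref{claim}).

The prior weight of $a$ is at most $p^h\binom p{|u|}^{-1}$. Given $u$ and $h$, there are at most $p^h$ models $a$. Also $|\mathcal U_l|\binom ps/\binom p{s+l}=\binom{s+l}l\le(s+1)^l$. By Lemma \ref{over}(b), with probability tending to one,
\[
\frac{1-P(t\mid Y)}{P(t\mid Y)}\le\sum_{l\ge1}e^{-\epsilon lN/4}+2\sum_{l\ge0}e^{-\epsilon lN/8}\sum_{h\ge1}e^{-\epsilon hN/4}\longrightarrow0.\qedhere
\]
\end{proof}

We now specialize to the two choices of $g$ recommended by Niu et al.\ (2020).

\begin{corollary}\label{cor}
Assume Conditions \ref{c1}, \ref{c2}, \ref{c4} and \ref{c6}, with $\epsilon\le1/5$. Strong consistency holds in each of these cases:
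\begin{itemize}
\item[(a)] $g=\max(n,p^2)$, $m\ge2$, and the graph prior is arbitrary;
\item[(b)] $g\asymp n$, the graph prior is the default one, and $\log p=o\big(m\min\{\sqrt{n\log n},\,n/q\}\big)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The left side of (A) is at most $q\log p+\log2\le N/4+\log 2$.

(b) Recall that $R\le q^2\log n$ and $mq\ge4$. It suffices to treat two kinds of subsequence. If $q^2\log n/n$ is bounded away from zero, then $(\lambda_*-1)\log p=o(N)$ and $\log(s+1)\le\{1+o(1)\}N/4$. So (A) holds.

If $q^2\log n/n\to0$, then $R=o(n)$ and $\Psi(R,z)\le2z\sqrt R=o(N)$. For large $n$ we have $(s+1)J\le n$ and $J\le2+\sqrt{n\log n}$. Therefore
\[
\frac{mq}2\log J+\log(s+1)\le\Big(\frac{mq}2-1\Big)\log J+\log n\le\Big\{\frac34+o(1)\Big\}\frac N2,
\]
and (B) holds.
\end{proof}

In the setting of the proofs of Niu et al.\ (2020), $q$, $m$, $s$ and $\Sigma$ are fixed, $g\asymp n$, $\|\mu\|_F^2=O(n)$, and $\delta_1(a)$ is at least of order $n$ for $a\not\supseteq t$. Theorem \ref{pair}(a) therefore contains their Theorem 4.9, and also their Lemma 4.8 for a given graph. In the same setting, Corollary \ref{cor}(b) extends their strong consistency from fixed $p$ to all $p=o(n)$. With a cap on the model size, it extends it to $\log p=o(\sqrt{n\log n})$.

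\section{Sharpness of the Conditions}

Theorem \ref{pair} locates the signal threshold under Condition \ref{c3}. The next result shows that no graph prior lowers it.

\begin{proposition}\label{sig}
Let $\Sigma=I$, $t=\{1\}$, $U_1\ne0$, $q+m=o(n)$ and $g\to\infty$. Let $0<\delta_n\le(1-\epsilon)N$. For every graph prior there are means with $\delta_1(\emptyset)=\delta_2(\emptyset)=\delta_n$ and $\liminf\Pr\{\BF(\emptyset;t)\ge1\}\ge\epsilon$.
\end{proposition}

Thus, within the range $q+m=o(n)$, every signal of order $n$ can be detected only if $N=o(n)$. For $g=n$ this is the requirement $(k+1)q\log n=o(n)$ of Condition \ref{c1}.

We turn to the number of covariates. For $0<M<q-1$, let
\[
\kappa(M)=\frac q2\left(1-\sqrt{1-\frac M{q-1}}\right),
\]
the smaller root of $(q-1)(\kappa-\kappa^2/q)=Mq/4$.

Let $q,m,s$ be fixed and $g=n$. For every graph prior, (A) holds with some $\epsilon$ if
\begin{equation}\label{thA}
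\limsup\frac{\log p}{\log n}<\frac{mq}{2(q-1)}.
\end{equation}
For a fixed graph prior with full support, $R\sim q(q-1)(\log n)/4$. If $\log p=\kappa\sqrt{n\log n}$ with $0<\kappa\le q/2$, the left side of (B) is $\{(q-1)(\kappa-\kappa^2/q)+mq/4+o(1)\}\log n$. That side increases with $p$. So, when $m<q-1$, (B) holds with some $\epsilon$ if
\begin{equation}\label{thB}
\limsup\frac{\log p}{\sqrt{n\log n}}<\kappa(m).
\end{equation}

\begin{theorem}[limits on $p$]\label{sharp}
Let $q,m,s$ be fixed, $g=n$, $\bar s>s$ and $\|\mu\|_F^2=O(n)$. Draw the blocks $U_i$, $i\notin t$, independently from one distribution, independently of $Y$. Suppose that $m'\ge1$ columns of each block are independent $N_n(0,I)$ vectors. Let $\Sigma=(1-\rho)I+\rho\mathbf1\mathbf1^T$. Then $P(t\mid Y)\to0$ in probability in each of these cases:
\begin{itemize}
\item[(a)] $\pi$ is the point mass at the empty graph, $\liminf\log p/\log n>mq/\{2(q-1)\}$, and $\rho<1$ is fixed and close enough to one;
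\item[(b)] $\pi$ is fixed with full support, $2m-m'<q-1$,
\[
\liminf\frac{\log p}{\sqrt{n\log n}}>\kappa(2m-m'),
\]
and $\rho=\theta\sqrt{\log n/n}$ with $\theta<1$ fixed and close enough to one.
\end{itemize}
\end{theorem}

Both results are proved in Appendix 3. By Fubini's theorem, the conclusion of Theorem \ref{sharp} also holds along some sequence of nonrandom designs. Take $t=\emptyset$, $\bar s=1$ and $\log p=o(n)$. The examples then satisfy every hypothesis of Theorem \ref{strong} except Condition \ref{c5}. Taking $m'=m$ shows that the constants in (\ref{thA}) and (\ref{thB}) cannot be improved.

For Gaussian covariates with the truncated linear basis, $m'=1$. If $k=0$, the threshold $\kappa(1)$ is again exact. If $k\ge1$ and $q>2m$, the order $\sqrt{n\log n}$ is exact and the constant lies between $\kappa(m)$ and $\kappa(2m-1)$.

\section{Further Discussion}

Pairwise consistency survives a wrong graph, as Niu et al.\ (2020) found. For strong consistency with $g=n$, the graph matters. When $k=0$ and $q\ge3$, Theorem \ref{sharp}(a) gives failure under a wrong graph already for some $p=o(n)$. Averaging over graphs repairs this up to $\log p$ of order $\sqrt{n\log n}$.

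These thresholds are worst-case statements, and the example for the second has correlations that shrink with $n$. We have not proved that the bounds on $p$ are sharp when $q$ grows, or that the term $(\log p)^2/N$ in Condition \ref{c6} is necessary. The exact constant for truncated linear splines is open. We have not treated $q\ge n$, or means outside the spline space.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Anderson, T. W. (2003). \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley.
\item Bhadra, A. and Mallick, B. K. (2013). Joint high-dimensional Bayesian variable and covariance selection with an application to eQTL analysis. \emph{Biometrics} 69.
\item Cao, X. and Lee, K. (2025). Scalable Bayesian inference on high-dimensional multivariate linear regression. arXiv:2508.16446.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika} 95.
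\item Consonni, G., La Rocca, L. and Peluso, S. (2017). Objective Bayes covariate-adjusted sparse graphical model selection. \emph{Scand. J. Statist.} 44.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland.
\item Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann. Statist.} 21.
\item Eaton, M. L. (1989). \emph{Group Invariance Applications in Statistics}. IMS.
\item Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\item Lee, K. and Cao, X. (2021). Bayesian inference for high-dimensional decomposable graphs. \emph{Electron. J. Statist.} 15.
\item Moreno, E., Gir\'on, J. and Casella, G. (2015). Posterior model consistency in variable selection as the model dimension grows. \emph{Statist. Sci.} 30.
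\item Ning, B., Jeong, S. and Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. \emph{Bernoulli} 26.
\item Niu, Y., Guha, N., De, D., Bhadra, A., Baladandayuthapani, V. and Mallick, B. K. (2020). Bayesian variable selection in multivariate nonlinear regression with graph structures. arXiv:2010.14638.
\item Niu, Y., Pati, D. and Mallick, B. K. (2021). Bayesian graph selection consistency under model misspecification. \emph{Bernoulli} 27.
\item Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. \emph{Bayesian Anal.} 17. arXiv:1806.04071.
\item Samanta, S., Khare, K. and Michailidis, G. (2022). A generalized likelihood based Bayesian approach for scalable joint regression and covariance selection in high dimensions. arXiv:2201.05653.
\item Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4.
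\item Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32.
\item Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44.
\end{list}

\section*{Appendix 1}

This appendix collects deterministic properties of $L$. Number the vertices of $G$ along a perfect sequence of cliques; any vertex can be placed first. The earlier neighbours $\pa(j)$ of vertex $j$ form a complete set, of size $w_j$. Let
\[
A_{j\cdot}=\min\{v^TAv:\ v_j=1,\ v\text{ supported on }\{j\}\cup\pa(j)\}
\]
be the corresponding Schur complement, and let $v^{(j)}$ be the minimizer. The clique formula for the HIW marginal likelihood (Niu et al., 2020, equation (11)) telescopes to
\begin{equation}\label{closed}
L_G(A)=\prod_{j=1}^q\phi(w_j)\,A_{j\cdot}^{-n/2}\Big(\frac d{A_{j\cdot}}\Big)^{(b+w_j)/2}\big|A_{\pa(j)}/d\big|^{-1/2},
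\end{equation}
where $\phi(w)=2^{n/2}\Gamma\{(b+n+w)/2\}/\Gamma\{(b+w)/2\}=\E(\chi^2_{b+w})^{n/2}$.

Let $K_G(A)=\sum_jv^{(j)}v^{(j)T}/A_{j\cdot}$. Then $\tr\{K_G(A)A\}=q$ and $|K_G(A)|=\prod_jA_{j\cdot}^{-1}$. This matrix maximizes $\log|K|-\tr(KA)$ over precision matrices supported on $G$ (Lauritzen, 1996, Section 5.3). Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $K_G(A)A$, and let $\lambda_G(A)$ be the largest. They sum to $q$, so
\begin{equation}\label{D}
D_G(A):=\sum_j\log A_{j\cdot}-\log|A|=\sum_i(\lambda_i-1-\log\lambda_i).
\end{equation}
Since $\log\lambda\le\lambda/2$, it follows that $\lambda_G(A)\le\min\{q,2+2D_G(A)\}$.

Let $\Pi^A$ be the probability law of $\Omega$ obtained by normalizing the mixture integral $L(A)$, and let $\bar\Omega(A)$ be its mean. For $H\ge0$, Jensen's inequality gives
\begin{equation}\label{jensen}
\frac{L(A+H)}{L(A)}=\int e^{-\tr(\Omega H)/2}\,\Pi^A(d\Omega)\ge e^{-\tr\{\bar\Omega(A)H\}/2}.
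\end{equation}

\begin{alemma}\label{det}
Let $n'=n+b+2q$, and let $C$ be a fixed constant.
\begin{itemize}
\item[(i)] Let $0<A'\le A$, $T=\log(|A|/|A'|)$ and $\xi=\tr\{A'^{-1}(A-A')\}$. For all $G$ and $j$,
\[
\frac n2\log\frac{A_{jj}}{A'_{jj}}\le\log\frac{L_G(A')}{L_G(A)}\le\frac{n+b+q}2\,q\log\Big\{1+\frac{\lambda_G(A')\xi}q\Big\}+\frac{qT}2 .
\]
\item[(ii)] If $R<\infty$, there is a nonrandom $R'$ with $R\le R'=\{1+o(1)\}R$ such that, for all $G$ and all $A$ with $\max_jA_{jj}\le Cn$,
\[
L_G(A)\le e^{R'-nD_G(A)/2}\,\pi(G_c)L_{G_c}(A).
\]
\item[(iii)] $\tr\{\bar\Omega(A)A\}\le n'q$. If $\max_jA_{jj}\le Cn$, then also $\bar\Omega(A)\le\{1+o(1)\}n'\lambda_*A^{-1}$.
\end{itemize}
\end{alemma}

\begin{proof}
(i) Schur complements increase with the matrix. So every factor of (\ref{closed}) decreases in $A$, and $|A_V|/|A'_V|\le e^T$ for every vertex set $V$. Placing $j$ first gives the lower bound. For the upper bound, use the minimizers for $A'$ as trial vectors for $A$. The arithmetic--geometric mean inequality gives
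\[
\prod_j\frac{A_{j\cdot}}{A'_{j\cdot}}\le\Big[\frac{\tr\{K_G(A')A\}}q\Big]^q\le\Big\{1+\frac{\lambda_G(A')\xi}q\Big\}^q .
\]

(ii) Use the same numbering for $G$ and $G_c$. In $G_c$, vertex $j$ has $f_j=j-1-w_j$ additional earlier neighbours and a Schur complement that is no larger. The factors $A_{j\cdot}^{-n/2}$ contribute $e^{-nD_G(A)/2}$ to $L_G/L_{G_c}$. The other factors involving $A$ contribute at most $(Cn/d)^{f_j}$ at vertex $j$.

The bounds $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$ give $\phi(w_j)/\phi(j-1)\le\{(b+q)/n\}^{f_j/2}$. Since $\sum f_j\le q(q-1)/2$, we obtain
\[
L_G(A)/L_{G_c}(A)\le(C'nq)^{q(q-1)/4}e^{-nD_G(A)/2}
\]
for a constant $C'\ge1$. Take $R'=R+\frac14q(q-1)\log C'$.

(iii) Given $G$, the mean of $\Omega$ is $-2\nabla\log L_G(A)$. By (\ref{closed}), it equals
\[
\sum_j\Big\{(n+b+w_j)\frac{v^{(j)}v^{(j)T}}{A_{j\cdot}}+[A_{\pa(j)}^{-1}]\Big\}\le(n+b+q)K_G(A)+qA^{-1},
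\]
where $[\cdot]$ denotes padding with zeros. Now average over $G$ with weights $\pi(G)L_G(A)/L(A)$. This proves the trace bound. It also shows that $\bar\Omega(A)\le n'\bar\lambda A^{-1}$, where $\bar\lambda\le q$ is the average of $\lambda_G(A)$.

If $R<\infty$, then by (ii) the average of $e^{nD_G/2}$ is at most $e^{R'}$. By Jensen's inequality, the average of $D_G$ is at most $2R'/n$. Hence $\bar\lambda\le2+4R'/n$.
\end{proof}

\section*{Appendix 2}

We prove Lemmas \ref{over} and \ref{under}. The main step in Lemma \ref{over} is to apply (\ref{jensen}) at a matrix that is independent of the sum of squares explained by the spurious covariates. This avoids a union bound over graphs. Under (B), a second-order comparison with the complete graph gives the exact constant.

Conditions \ref{c1}, \ref{c2} and \ref{c4} are in force, and all $o(\cdot)$ terms are uniform in $l$, $u$ and $G$. Put
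\[
W_u=Y^T(I-P_u)Y,\qquad \zeta=\sqrt{\log n},\qquad x_l=\log|\mathcal U_l|+l\zeta\le l(\log p+\zeta).
\]
Note that $q\log n=o(n)$, $mq\zeta=o(N)$ and $\sum_l|\mathcal U_l|\le(ep/\bar s)^{\bar s}=e^{o(n)}$.

We use two standard bounds (Davidson and Szarek, 2001). A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\sqrt{2x}$ with probability at most $e^{-x}$. For $\nu\ge q$, all singular values of a $\nu\times q$ standard Gaussian matrix lie within $\sqrt q+\sqrt{2x}$ of $\sqrt\nu$, except with probability $2e^{-x}$.

We also use a familiar fractional moment device (compare Walker, 2004). Suppose that $S_u\ge0$, $\tau_l\in(0,1]$ and $\E S_u^{\tau_l}\le e^{y_l}$ for $u\in\mathcal U_l$. Since $(\sum S_u)^{\tau_l}\le\sum S_u^{\tau_l}$, Markov's inequality gives
\begin{equation}\label{frac}
\log\sum_{u\in\mathcal U_l}S_u\le\frac{x_l+y_l}{\tau_l}\quad\text{for all }l\ge1,
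\end{equation}
except with probability $\sum_{l\ge1}e^{-l\zeta}\to0$.

\begin{alemma}\label{event}
There are $\eta_n\to0$ and an event $\mathcal E$, of probability tending to one, on which every $u\in\bigcup_l\mathcal U_l$ satisfies
\[
(1-\eta_n)n\Sigma\le W_u\le A_u\le A_t\le(1+\eta_n)n\Sigma,
\]
and $\tr\{\Sigma^{-1}(A_u-W_u)\}\le\eta_nn$ whenever $m|u|q\le n$.
\end{alemma}

\begin{proof}
Each $W_u$ is Wishart with scale $\Sigma$ and $n-o(n)$ degrees of freedom. The singular value bound and a union bound give $\|\Sigma^{-1/2}W_u\Sigma^{-1/2}/n-I\|=o_p(1)$ uniformly in $u$.

If $m|u|q\le n$, then $\|P_uE\Sigma^{-1/2}\|_F\le2\sqrt n$ except with probability $e^{-n/2}$. When this bound holds,
\[
\tr\{\Sigma^{-1}(A_u-W_u)\}\le d\tr\Sigma^{-1}+\frac{2\tr(\Sigma^{-1}\mu^T\mu)+8n}{1+g}=o(n).
\]
Take a union bound again. The case $u=t$ gives the upper bound on $A_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{over}(a), and of (b) under (A)]
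The case $l=0$ is trivial. For $u\in\mathcal U_l$ with $l\ge1$, let
\[
H=Y^T(P_u-P_t)Y,\qquad A_0=dI+W_u+Y^TP_tY/(1+g).
\]
Then $H$ is central Wishart with scale $\Sigma$ and at most $lm$ degrees of freedom, and it is independent of $A_0$. Also $A_0\le A_u\le A_t=A_0+H$. By (\ref{jensen}),
\begin{equation}\label{key}
0\le\log\BF(u;t)+lN/2\le Q_u:=\tr\{\bar\Omega(A_0)H\}/2.
\end{equation}

Let $\mathcal E_u\supseteq\mathcal E$ be the event $(1-\eta_n)n\Sigma\le A_0\le(1+\eta_n)n\Sigma$. It depends only on $A_0$. On $\mathcal E_u$, Lemma \ref{det}(iii) shows that the eigenvalues $\theta_i$ of $\bar\Omega(A_0)\Sigma$ satisfy
\[
\sum_i\theta_i\le\{1+o(1)\}q,\qquad\max_i\theta_i\le\{1+o(1)\}\lambda_*.
\]
Hence $\E(Q_u1_{\mathcal E_u})=O(lmq)=o(lN)$, which proves (a).

Now put $\eta=\epsilon/8$ and $\tau=1/\{(1+\eta)\lambda_*\}$. On $\mathcal E_u$ the numbers $\tau\theta_i$ are bounded away from one, so
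\[
\E(e^{\tau Q_u}\mid A_0)\le\prod_i(1-\tau\theta_i)^{-lm/2}\le e^{C\tau lmq}
\]
for a constant $C$ depending on $\epsilon$. Apply (\ref{frac}) to $S_u=e^{Q_u}1_{\mathcal E_u}$, and divide by $|\mathcal U_l|$. Since $\lambda_*\zeta=o(N)$, with probability tending to one,
\[
\log\aBF_l\le l\big[-N/2+\{(1+\eta)\lambda_*-1\}\log p+o(N)\big]\quad\text{for all }l.
\]
Because $\lambda_*\ge2$, (A) implies $\lambda_*\log p\le N$. The bracket is therefore at most $-\log(s+1)-3\epsilon N/8+o(N)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{over}(b) under (B)]
Keep $H$ and $\eta=\epsilon/8$ as above, and let $T_u=\log|I+W_u^{-1}H|$.

\emph{Step 1: the likelihood ratio for the complete graph.} Let $\nu$ and $\Delta\le lm$ be the degrees of freedom of $W_u$ and $H$. If $\Delta=0$, then $T_u=0$. Otherwise $e^{-T_u}$ is distributed as a product of independent $\mathrm{Beta}\{(\nu-i+1)/2,\Delta/2\}$ variables, $i=1,\dots,q$ (Anderson, 2003, Section 8.4).

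Divide the density of the negative logarithm of the $i$th factor by the density of $\chi^2_\Delta/(\nu-q)$. The ratio is proportional to
\[
e^{-(q-i+1)x/2}\{(1-e^{-x})/x\}^{\Delta/2-1}.
\]
It is nonincreasing, because the logarithmic derivative of $(1-e^{-x})/x$ lies in $[-1,0]$. So $(\nu-q)T_u$ is stochastically smaller than $\chi^2_{lmq}$.

With $\tau_l=(1-1/J)\{n-m(s+l)-q\}/n$, it follows that $\E e^{\tau_lnT_u/2}\le J^{lmq/2}$. We have
\[
\frac1{\tau_l}-1=O\Big(\frac1J+\frac{ms+q}n+\frac{ml}n\Big).
\]
The product of this quantity with $x_l$ is $o(lN)$. For the three terms, use respectively $\log p\le mqJ$, $(s+1)\log p=o(n)$ and $\log|\mathcal U_l|=o(n)$. Its product with $lmq\log J$ is also $o(lN)$, because $\log J\le J$ and, by (B), $mq\log J\le N$. So (\ref{frac}) gives, with probability tending to one and for all $l\ge1$,
\begin{equation}\label{step1}
\log\Big(\frac1{|\mathcal U_l|}\sum_{u\in\mathcal U_l}e^{nT_u/2}\Big)\le\frac{lmq}2\log J+o(lN).
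\end{equation}

\emph{Step 2: the size of the perturbation.} Let
\[
X=A_u^{-1/2}(A_t-A_u)A_u^{-1/2},\qquad\xi=\tr X,\qquad T=\log|I+X|\le T_u.
\]
Write $\Sigma^{-1/2}H\Sigma^{-1/2}=Z^TZ$ with $Z$ a $\Delta\times q$ standard Gaussian matrix. On $\mathcal E$ we have $\|X\|=o(1)$, and the ordered eigenvalues of $nX$ are at most $1+o(1)$ times those of $Z^TZ$.

The Schatten norms $\|Z\|_F$ and $\|Z^TZ\|_F^{1/2}$ are 1-Lipschitz in $Z$. Their means are at most $(\Delta q)^{1/2}$ and $\{\Delta q(\Delta+q+1)\}^{1/4}$. With probability tending to one, neither exceeds its mean by more than $\sqrt{2x_l}$, for any $l\ge1$ and $u\in\mathcal U_l$. Since $lm+q=o(n)$, we then have
\begin{equation}\label{step2}
n\xi\le2(1+\eta)l\log p+o(lN),\qquad n\|X\|_F^2\le4(1+\eta)\frac{(l\log p)^2}n+o(lN).
\end{equation}
In particular $(n'-n)T\le(b+2q)\xi=o(lN)$, since $\log p=o(n)$.

\emph{Step 3: the cost of averaging over graphs.} Let $y=(\sqrt{R'}-lz)_+$, so that $R'-y^2=\Psi(R',lz)$. Call $G$ \emph{far} if $nD_G(A_u)/2\ge y^2$, and \emph{near} otherwise.

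We have $L(A_t)\ge\pi(G_c)L_{G_c}(A_t)$ and $L_{G_c}(A_u)/L_{G_c}(A_t)=e^{(n+b+q-1)T/2}$. By Lemma \ref{det}(ii),
\begin{equation}\label{far}
\sum_{G\text{ far}}\pi(G)L_G(A_u)\le e^{\Psi(R',lz)+n'T/2}L(A_t).
\end{equation}

Suppose that $G$ is near. Then $y>0$ and $D_G(A_u)\le2R'/n\to0$. By (\ref{D}), $\sum_i(\lambda_i-1)^2\le\{2+o(1)\}D_G(A_u)$. The numbers $\lambda_i-1$ sum to zero, so each has square at most $(1-1/q)\sum_i(\lambda_i-1)^2$. Thus $\lambda=\lambda_G(A_u)$ satisfies
\[
\lambda-1\le\{2+o(1)\}\,y\sqrt{(1-1/q)/n}=o(1).
\]
Next use $\xi/q=o(1)$, $T\ge\xi-\|X\|_F^2/2$, $\xi^2\ge\|X\|_F^2$ and $q\ge2$. They give
\begin{align*}
q\log(1+\lambda\xi/q)&\le(\lambda-1)\xi+\xi-\{1-o(1)\}\frac{\xi^2}{2q}\\
&\le T+(\lambda-1)\xi+\{1+o(1)\}\Big(1-\frac1q\Big)\frac{\|X\|_F^2}2 .
\end{align*}
By Lemma \ref{det}(i) and (\ref{step2}),
\[
\log\frac{L_G(A_u)}{L_G(A_t)}\le\frac{n'T}2+(1+2\eta)\{2ylz+(lz)^2\}+o(lN).
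\]
Here $2ylz+(lz)^2=\Psi(R',lz)$, because $y+lz=\sqrt{R'}$.

The function $\Psi$ is concave and nondecreasing in $z$, vanishes at $z=0$, and satisfies $\Psi(r^2R,rz)=r^2\Psi(R,z)$ for $r>0$. Hence $\Psi(R',lz)\le l(R'/R)\Psi(R,z)$. Summing over the near graphs and adding (\ref{far}), we obtain
\[
\log\BF(u;t)\le-lN/2+nT_u/2+(1+3\eta)l\Psi(R,z)+o(lN).
\]
By (\ref{step1}) and (B), $\log\aBF_l\le l\{-\log(s+1)-5\epsilon N/16+o(N)\}$, as required.
\end{proof}

The next proof follows the numerator and denominator scheme of Schwartz (1965).

\begin{alemma}\label{post}
Assume also Condition \ref{c3}. Fix $\eta>0$ and $\omega_n=o(n)$, and let $\Theta=\Sigma^{1/2}\Omega\Sigma^{1/2}$. There is $c>0$ such that, with probability tending to one,
\[
\Pi^{A_u}(\|\Theta-I\|>\eta)\le e^{-cn}
\]
for all $u\in\bigcup_l\mathcal U_l$ with $|u|N\le\omega_n$.
\end{alemma}

\begin{proof}
Divide the numerator and denominator of this posterior probability by $\ell_0=|\Sigma|^{-n/2}e^{-\tr(\Sigma^{-1}W_u)/2}$.

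For the denominator, $\phi(w)\ge\E(\chi_2^2)^{n/2}\ge(n/e)^{n/2}$. The maximizing property of $K_{G_*}$ gives, for the graph $G_*$ and any $A$,
\[
\prod_j\{n/(eA_{j\cdot})\}^{n/2}\ge|\Sigma|^{-n/2}e^{-\tr(\Sigma^{-1}A)/2}.
\]
So on $\mathcal E$, formula (\ref{closed}) yields
\[
L(A_u)/\ell_0\ge\pi(G_*)\{d/(Cn)\}^{(bq+2e_*)/2}e^{-\eta_nn/2}=e^{-o(n)}.
\]

For the numerator, fix $\Omega$ and let $\theta_i$ be the eigenvalues of $\Theta$. Let $r$ be the rank of $P_u$. Since $A_u-dI\ge W_u$, the integrand divided by $\ell_0$ is at most
\[
\prod_{i=1}^q\theta_i^{n/2}e^{-(\theta_i-1)S_i/2}.
\]
Here the $S_i$ are the diagonal entries of $\Sigma^{-1/2}W_u\Sigma^{-1/2}$ in an orthonormal eigenbasis of $\Theta$. They are independent $\chi^2_{n-r}$ variables, and the $i$th factor has mean $\theta_i^{r/2}$.

On $\mathcal E$ we have $|S_i/n-1|\le\eta_n$. The ratio $(\theta-1-\log\theta)/|\theta-1|$ is bounded away from zero on $|\theta-1|>\eta$. So on $\mathcal E$, any factor with $|\theta_i-1|>\eta$ is at most $e^{-3cn}$, for some $c=c(\eta)>0$. Bound one such factor in this way, and take the expectation of the others. The normalized numerator, multiplied by $1_{\mathcal E}$, then has mean at most
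\[
e^{-3cn}\max_G\int(1+\|\Theta\|)^{rq}\,\Pi_G(d\Omega).
\]

Formula (\ref{closed}) with $n=0$ and $A=(1+x)dI$ shows that $d\tr\Omega\sim\chi^2_f$ under $\Pi_G$, with $f=bq+2\sum_jw_j\le bq+q^2$. Moreover $\|\Theta\|\le Cq\tr\Omega$, and $\E(\chi^2_f)^j\le(f+2j)^j$ for integers $j\ge0$. The integral is therefore at most $e^{O(rq\log n)}=e^{O(\omega_n)}$. Markov's inequality at level $e^{-2cn}$ and a union bound over $u$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{under}]
We have $\BF(a;u)=e^{hN/2}L(A_a)/L(A_u)$ and $A_a=A_u+gH_a/(1+g)$. Under Condition \ref{c3}, both bounds follow from the identity in (\ref{jensen}) and Lemma \ref{post}, applied with $\eta/2$.

Otherwise, Lemma \ref{det}(i) gives, on $\mathcal E$ and for every $G$,
\[
L_G(A_a)/L_G(A_u)\le[1+\{1-o(1)\}F_a/n]^{-n/2}.
\]
The same bound then holds for $L$. For large $n$, it is at most $e^{-(1-\eta)F_a/2}$ if $F_a\le\eta n$, and at most $(1+\eta/2)^{-n/2}$ if $F_a>\eta n$.
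\end{proof}

\section*{Appendix 3}

\begin{proof}[Proof of Proposition \ref{sig}]
Let $A_0=dI+W_t$ and $H=Y^TP_tY$. They are independent, and the law of $A_0$ does not depend on $\mu$. Since $A_\emptyset=A_0+H$ and $A_t\ge A_0$, (\ref{jensen}) gives
\[
2\log\BF(\emptyset;t)\ge N-\tr\{\bar\Omega(A_0)H\}.
\]
For suitable $\eta_n\to0$, the event $\mathcal E_0=\{W_t\ge(1-\eta_n)nI\}$ has probability tending to one. On it, $\tr\bar\Omega(A_0)\le\{1+o(1)\}q$ by Lemma \ref{det}(iii). So some $j$ has $\E\{\bar\Omega(A_0)_{jj}1_{\mathcal E_0}\}\le1+o(1)$.

Take $\mu_j$ in the span of $U_1$ with $\|\mu_j\|^2=\delta_n$, and let the other columns vanish. Then
\[
\E\big[\tr\{\bar\Omega(A_0)H\}1_{\mathcal E_0}\big]\le\{1+o(1)\}(\delta_n+mq)\le\{1-\epsilon+o(1)\}N.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The posterior odds of $\mathcal U_1$ against $t$ equal $(s+1)\aBF_1$. We show that $\aBF_1\to\infty$. Both $W_t/n$ and $A_t/n$ equal $\Sigma+O_p(n^{-1/2})$.

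\emph{Step 1: the empty graph $G_0$ dominates under $t$.} In case (b), the sample correlations are $\rho\{1+o_p(1)\}$. For $A=A_t$, it follows that $n\log(A_{jj}/A_{j\cdot})=\{w_j\theta^2+o_p(1)\}\log n$. Also $\phi(w)/\phi(0)\asymp n^{w/2}$. By (\ref{closed}), a graph with $e(G)$ edges has
\[
L_G(A_t)/L_{G_0}(A_t)=n^{-e(G)(1-\theta^2)/2+o_p(1)}.
\]
So $L(A_t)\le L_{G_0}(A_t)$ with probability tending to one. In case (a) this is an equality. On this event, every $u\in\mathcal U_1$ satisfies
\begin{equation}\label{low}
\BF(u;t)\ge\pi(G_0)e^{-N/2}\prod_j\{(A_t)_{jj}/(A_u)_{jj}\}^{n/2}.
\end{equation}

\emph{Step 2: favourable covariates.} Let $u=t\cup\{i\}$. Project the $m'$ Gaussian columns of $U_i$ by $I-P_t$, and orthonormalize them by Gram--Schmidt to get a matrix $O_i$. Put $V_i=O_i^TYW_t^{-1/2}$. Then
\[
Y^T(P_u-P_t)Y\ge W_t^{1/2}V_i^TV_iW_t^{1/2}.
\]
Given $Y$, the $V_i$ are independent. Each is distributed as the $m'\times q$ corner of a Haar orthogonal matrix of order $\nu=n-\operatorname{rank}P_t$. On $\|V\|<1$ its density is
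\[
c_\nu|I-V^TV|^{(\nu-m'-q-1)/2},\qquad c_\nu\sim(\nu/2\pi)^{m'q/2}
\]
(Eaton, 1989, Chapter 7).

Choose a constant $\kappa'$ strictly between the stated threshold and the stated lower limit, with $\kappa'<q/2$ in case (b). Set $x=2\kappa'(\log n)/n$ in case (a), and $x=2\kappa'\sqrt{\log n/n}$ in case (b). In both cases $nx^2$ and $n\rho x$ are $O(\log n)$, and $\sqrt n\,x=o(\log n)$.

Let $V_0$ have first row $\sqrt{x/q}\,\mathbf1^T$ and zeros elsewhere. Let $\mathcal B$ be the Frobenius ball of radius $\sqrt x/\log n$ about $V_0$. Uniformly on $\mathcal B$, $V^TV=x\{\mathbf1\mathbf1^T/q+o(1)\}$.

For $V_i\in\mathcal B$, put
\[
\beta_j=\frac g{1+g}\,\frac{(W_t^{1/2}V_i^TV_iW_t^{1/2})_{jj}}{(A_t)_{jj}}.
\]
Then $(A_u)_{jj}\le(1-\beta_j)(A_t)_{jj}$. Uniformly over such $i$,
\[
n\sum_j\beta_j=n\tr(\Sigma V_i^TV_i)+O_p(\sqrt n\,x)=n\|V_i\|_F^2+(q-1)n\rho x+o_p(\log n).
\]
Use $-\log(1-\beta)\ge\beta+\beta^2/2$ and $\sum\beta_j^2\ge(\sum\beta_j)^2/q$ in (\ref{low}). With $f(V)=e^{n\|V\|_F^2/2}1_{\mathcal B}(V)$, we obtain, uniformly in $i$,
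\begin{equation}\label{low2}
\BF(u;t)\ge f(V_i)\exp\Big\{-\frac N2+\frac{(q-1)n\rho x}2+\frac{nx^2}{4q}-o_p(\log n)\Big\}.
\end{equation}

\emph{Step 3: averaging over covariates.} On $\mathcal B$, the logarithm of the density of $V_i$ is
\[
\frac{m'q}2\log n-\frac n2\|V\|_F^2-\frac{nx^2}4+o(\log n).
\]
The volume of $\mathcal B$ is $x^{m'q/2}n^{o(1)}$. Hence $\E f(V_i)=(nx)^{m'q/2}e^{-nx^2/4}n^{o(1)}$.

Also $\sup f=e^{\{1+o(1)\}nx/2}$, so the choice of $\kappa'$ gives $\sup f/\{(p-s)\E f(V_i)\}\to0$. By Chebyshev's inequality, the average of the $f(V_i)$ is $\{1+o_p(1)\}\E f(V_i)$. Thus (\ref{low2}) yields
\[
\log\aBF_1\ge-\frac N2+\frac{m'q}2\log(nx)+\frac{(q-1)n\rho x}2-\Big(1-\frac1q\Big)\frac{nx^2}4-o_p(\log n).
\]
Divided by $\log n$, the right side converges in probability to $(q-1)\rho\kappa'-mq/2$ in case (a). In case (b) it converges to
\[
(q-1)\Big(\theta\kappa'-\frac{\kappa'^2}q\Big)-\frac{(2m-m')q}4 .
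\]
By the choice of $\kappa'$, these limits are positive when $\rho$, respectively $\theta$, is close enough to one.
\end{proof}

\end{document}
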